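\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\title{Achieving Differential Privacy\\ without Computing the Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We introduce the \emph{saddle-point mechanism}, which replaces the maximization in the definition of sensitivity by a sequence of zero-sum games. Its error on every database is bounded by the true local variation of the query. It can run in polynomial time even when this variation is hard to approximate. We apply it to low-degree polynomials under composite norms, and to \texttt{SUM} and \texttt{COUNT} queries over joins with arbitrary filters, where the data owner chooses a metric for each row and combines the rows by an $\ell_p$-norm.

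We also classify the join schemas that admit an efficient instance-optimal mechanism. The answer depends only on $p$ and on the width $w$ of the foreign-key order. Such a mechanism exists if $w\le2$, or if $p=\infty$ and $w\le4$. In every other case, assuming the partite hypergraph planted clique conjecture, each efficient mechanism loses a polynomial factor.
\end{abstract}

\section{Introduction}

A data owner who adopts differential privacy~\cite{DMNS} (DP) has to say which changes of the database should be hidden. Laud, Pankova and Pettai~\cite{LPP} let the owner answer with a norm built from $\ell_p$-norms over attributes and rows. They then derive the noise automatically, by bounding the derivative of the SQL query. This loses accuracy in two places. The rules that bound the derivative may overestimate it, and filters have to be made continuous, which may change the answer. Some of their benchmark queries have a relative error of several thousand percent, and they leave a better treatment of filters to future work. In this paper we determine when both losses can be avoided.

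The accuracy to aim for is known. Let $\omega_f(x,r)$ be the largest change of the query $f$ within distance $r$ of the database $x$. No $\varepsilon$-DP mechanism has error much below $\omega_f(x,1/\varepsilon)$ at $x$ and at all nearby databases. The inverse sensitivity mechanism~\cite{AD} attains $\omega_f(x,r)$, where $r$ exceeds $1/\varepsilon$ by a logarithmic factor. We call a mechanism \emph{instance-optimal} if it matches this, up to a constant factor in the error and a logarithmic factor in the radius.

The difficulty is computational. When privacy is defined by a norm, a change of unit size can move many rows across the boundary of a filter at once. Already for a join of one table with itself, finding the most influential set of rows includes the densest subgraph problem. Under the exponential time hypothesis, that problem cannot be approximated within an almost polynomial factor~\cite{Man}.

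It turns out that a mechanism does not have to find these rows. Let one player modify the first table of a join so as to decrease the answer, and let another modify the second table so as to increase it. If the players cooperated, they would face the hard problem above. Since they compete, optimal mixed strategies can be found by linear programming. Moreover, moving a unit of budget from one player to the other compensates for a unit change of the database. Hence a private median of the values of the game, over all divisions of the budget, is a private answer to the query (Sec.~\ref{sec:mech}).

The reach of this idea is governed by the \emph{width} $w$ of the join: the largest number of tables with sensitive columns of which none references another through foreign keys. Our main result (Theorem~\ref{thm:main}) is the following classification.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
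Rows combined by & Instance-optimal in polynomial time & Polynomial loss\\
\hline\hline
$\ell_p$, $1\le p<\infty$ & $w\le2$ & $w\ge3$\\ \hline
$\ell_\infty$ & $w\le4$ & $w\ge5$\\ \hline
\end{tabular}
\end{center}
The mechanisms (Sec.~\ref{sec:sql}) are unconditional. They allow summands of either sign and arbitrary filters. They cover all benchmark queries of~\cite{LPP}, since each of these reads sensitive columns from at most two tables. The lower bounds (Sec.~\ref{sec:hard}) assume the partite hypergraph planted clique conjecture~\cite{BB}. They apply to every polynomial-time mechanism, even under approximate DP.

\section{Related Work}

Smooth upper bounds on local sensitivity are due to Nissim et al.~\cite{NRS}, and DP with respect to general metrics to Chatzikokolakis et al.~\cite{CABP}. Derivative sensitivity~\cite{LPP} combines the two. Our benchmark is that of Asi and Duchi~\cite{AD}. Their mechanism needs the distance from the database to the level sets of the query, which is NP-hard to compute in our setting.

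Efficient mechanisms for joins mostly protect the insertion or deletion of a tuple or a user. Elastic and residual sensitivity~\cite{JNS,DY} give computable smooth bounds for counting queries. The recursive mechanism~\cite{CZ}, R2T~\cite{R2T} and the shifted inverse mechanism~\cite{FDY} rely on monotonicity, and their error depends on the entire contribution of an individual. It does not reflect cancellation between summands, or the distance of a row from the boundary of a filter. Chaudhuri et al.~\cite{CLPS} treat U-statistics by reweighting, with an error term proportional to the range of the kernel. Convex relaxations give efficient exponential mechanisms for a number of structured estimation problems~\cite{HKMN,CSS}. We know of no earlier polynomial-time mechanism that attains $\omega_f$ on all inputs for general two-table joins with filters.

The last step of our mechanism, selecting an interior point of a sequence that interleaves between neighbouring databases, is taken from Fang et al.~\cite{FDY} and Linder et al.~\cite{LRSS}. The latter handle arbitrary functions by searching a neighbourhood exhaustively. Our contribution is to obtain such a sequence from bilinear games. We use Grothendieck's inequality in the manner of Alon and Naor~\cite{AN}.

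Linder et al. also prove black-box lower bounds by comparing null and planted functions, and Georgiev and Hopkins~\cite{GH} derive computational gaps for private high-dimensional estimation. Our hard queries are given explicitly and return a single number. From Brennan and Bresler~\cite{BB} we take the conjecture and the tools that turn a hypergraph into a Gaussian tensor: rejection kernels, guessing a few clique vertices, and multiplication by design matrices. The new ingredient is a jump of the query that is hidden from both of its endpoints.

\section{Preliminaries}

\subsection{Differential Privacy and Local Variation}

Let $(X,d)$ be a metric space of databases, with closed balls $B(x,r)$. We write $[n]=\{1,\ldots,n\}$ and assume $0<\varepsilon\le1$.

\begin{definition}[differential privacy]
A mechanism $\mech$ is \emph{$\varepsilon$-DP} if
\[\Pr[\mech(x)\in O]\le e^{\varepsilon\lceil d(x,x')\rceil}\Pr[\mech(x')\in O]\]
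for all $x,x'\in X$ and all events $O$. It is \emph{$(\varepsilon,\delta)$-DP} if $\Pr[\mech(x)\in O]\le e^{\varepsilon}\Pr[\mech(x')\in O]+\delta$ whenever $d(x,x')\le1$.
\end{definition}

\begin{definition}[local variation]
For $f:X\to\RR$, let \[\omega_f(x,r)=\sup_{y\in B(x,r)}|f(y)-f(x)|\enspace.\]
\end{definition}

If $d(x,y)\le1/\varepsilon$, then the output distributions of an $\varepsilon$-DP mechanism at $x$ and $y$ agree within a factor $e^2$. So at one of these two inputs, the error is at least $|f(x)-f(y)|/2$ with probability at least $1/(1+e^2)>0.1$. This is the lower bound mentioned in the introduction.

Throughout the paper, $\Lambda$ is a public integer bound on the absolute value of the answer, $\gamma\in(0,\frac12]$ is the allowed failure probability, and
\[J=2\left\lceil\frac2\varepsilon\ln\frac{2\Lambda+1}{\gamma}\right\rceil\enspace.\]
\emph{Polynomial time} means polynomial in the input size, $1/\varepsilon$ and $\ln(1/\gamma)$. As usual, we assume that explicitly given finite distributions can be sampled.

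\subsection{Norms and Multilinear Forms}

A \emph{composite norm}~\cite{LPP} on $\RR^n$ is built from $|x_1|,\ldots,|x_n|$ by positive scalings and $\ell_p$-combinations. It is nondecreasing in each $|x_i|$. Without a subscript, $\norm{\cdot}$ is the Euclidean norm or the corresponding operator norm.

For nonempty $U\subseteq[k]$, let $c_U=(-1)^{k-|U|}|U|^k/k!$. These numbers sum to $1$. The sum $C_k$ of their absolute values satisfies $C_2=3$ and $C_4<30$.

\begin{fact}[polarization]\label{fact:polar}
If $F$ is a symmetric $k$-linear form, then $F(\xi^1,\ldots,\xi^k)=\sum_Uc_UF(\xi^U,\ldots,\xi^U)$, where $\xi^U$ is the average of the $\xi^t$ with $t\in U$.
\end{fact}

\begin{fact}[Grothendieck's inequality, see~\cite{AN}]\label{fact:groth}
If $|\sum a_{ij}\xi_i\zeta_j|\le1$ for all $\xi_i,\zeta_j\in[-1,1]$, then $|\sum a_{ij}\langle u_i,v_j\rangle|\le2$ for all vectors $u_i,v_j$ of norm at most $1$.
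\end{fact}

We use it in the following form. Proofs that do not follow their statements are in App.~\ref{app:proofs}.

\begin{lemma}\label{lm:groth}
Let $F$ be a $4$-linear form with coefficients $F_{ijkl}$. Suppose that $|F(\xi^1,\ldots,\xi^4)|\le\Delta$ whenever $|\xi^t_i|\le b^t_i$ for all $t,i$. Then all vectors with $\norm{w^t_i}\le b^t_i$ satisfy
\[\Bigl|\sum F_{ijkl}\langle w^1_i,w^2_j\rangle\langle w^3_k,w^4_l\rangle\Bigr|\le4\Delta\enspace.\]
\end{lemma}

\subsection{Solving Bilinear Games}

\begin{fact}[\cite{GLS}]\label{fact:gls}
Let $W(u,v)$ be affine in each argument, with rational coefficients. The value $\min_{u\in K}\max_{v\in K'}W(u,v)$ can be computed deterministically within an error $\delta$, in time polynomial in the input size and $\ln(1/\delta)$, in both of the following cases.
\begin{enumerate}
\item $K$ and $K'$ are $0/1$-polytopes over which linear functions can be maximized in polynomial time.
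\item $K$ and $K'$ are single points or convex bodies, given with an inscribed ball, a circumscribed ball and a polynomial-time weak membership test.
\end{enumerate}
\end{fact}

In the first case, the equivalence of optimization and separation~\cite[Thm.~6.4.9]{GLS} is applied to the epigraph of $u\mapsto\max_vW(u,v)$ over $K$. In the second case, convex minimization~\cite[Thm.~4.3.13]{GLS} is used both to evaluate this function and to minimize it.

\section{The Saddle-Point Mechanism}\label{sec:mech}

\subsection{The mechanism and its properties}

\begin{definition}[game for a query]
A family of nonempty compact sets $K_j(x)$, where $x\in X$ and $j\in\{0,\ldots,J\}$, is \emph{nested} if
\[K_j(x)\subseteq K_{j+D}(x')\]
for all integers $D\ge1$ with $d(x,x')\le D$ and $j+D\le J$. A \emph{game for $f$ with error $\Delta$} consists of two nested families $K,K'$ and a continuous function $W$, not depending on $x$, such that
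\[|W(u,v)-f(x)|\le\Delta(x)\quad\text{for all }u\in K_J(x),\ v\in K'_J(x)\enspace.\]
Its \emph{values} are $v_j(x)=\min_{u\in K_j(x)}\max_{v\in K'_{J-j}(x)}W(u,v)$.
\end{definition}

\begin{theorem}\label{thm:saddle}
Suppose that $f$ has a game with error $\Delta$, whose values can be computed deterministically within $1/(4J+2)$ in polynomial time. Then there is a polynomial-time $\varepsilon$-DP mechanism that, whenever $|f(x)|\le\Lambda$, has error at most $\Delta(x)+1$ with probability at least $1-\gamma$.
\end{theorem}

\begin{proof}
Let $D\ge1$ be an integer with $d(x,x')\le D$. If $j+D\le J$, then $K_j(x)\subseteq K_{j+D}(x')$ and $K'_{J-j-D}(x')\subseteq K'_{J-j}(x)$. Both inclusions favour the minimizing player, so $v_{j+D}(x')\le v_j(x)$.

Let $\delta=1/(2J+1)$, and let $\tilde v_j(x)$ be the computed value, which is within $\delta/2$ of $v_j(x)$. Let $t_j(x)$ be the integer in $[-\Lambda,\Lambda]$ nearest to $\tilde v_j(x)-j\delta$, with ties broken upwards. The term $j\delta$ absorbs the two approximation errors, and rounding is monotone. Hence
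\begin{equation}\label{eq:inter}
t_{j+D}(x')\le t_j(x)\enspace.
\end{equation}
Taking $x'=x$ shows that $t_0(x)\ge\cdots\ge t_J(x)$. The mechanism outputs an integer $t\in[-\Lambda,\Lambda]$ with probability proportional to $e^{-\varepsilon S_x(t)/2}$, where
\[S_x(t)=\max\bigl(\#\{j:t_j(x)>t\},\ \#\{j:t_j(x)<t\}\bigr)\enspace.\]
This exponential mechanism~\cite{MT} is efficient, because $S_x$ is constant on each of $O(J)$ intervals.

By (\ref{eq:inter}), if $j\ge D$ and $t_j(x')>t$, then $t_{j-D}(x)>t$. Similarly, if $j\le J-D$ and $t_j(x)<t$, then $t_{j+D}(x')<t$. The same holds with $x$ and $x'$ exchanged, so $|S_x(t)-S_{x'}(t)|\le D$. Thus the probabilities of $t$ at $x$ and $x'$ agree within a factor $e^{\varepsilon D}$.

The median $t_{J/2}(x)$ has score at most $J/2$, while every $t\notin[t_J(x),t_0(x)]$ has score $J+1$. So the output misses this interval with probability at most $(2\Lambda+1)e^{-\varepsilon J/4}\le\gamma$. Finally, if $|f(x)|\le\Lambda$, then $|t_j(x)-f(x)|\le\Delta(x)+(J+\frac12)\delta+\frac12=\Delta(x)+1$ for all $j$.\qed
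\end{proof}

The mechanism never computes $\Delta(x)$. The values of the game may be much closer to $f(x)$ than this bound, so there is no conflict with the hardness of approximating $\omega_f$.

\subsection{Polynomials and composite norms}

We first consider queries without filters. Here $X=\RR^n$, the inputs and coefficients are rational, and $d$ comes from a composite norm $\norm{\cdot}_X$.

\begin{theorem}\label{thm:poly}
Let $f$ be a polynomial of degree at most $k$. Suppose that $k=2$, or that $k=4$ and all exponents in $\norm{\cdot}_X$ are at least $2$. There is a polynomial-time $\varepsilon$-DP mechanism that, whenever $|f(x)|\le\Lambda$, has error at most $120\,\omega_f(x,J)+1$ with probability at least $1-\gamma$.
\end{theorem}

\begin{proof}
Write $\hat y=(1,y)$, and let $F$ be the symmetric $k$-linear form with $F(\hat y,\ldots,\hat y)=f(y)$. By Fact~\ref{fact:polar} and the convexity of balls,
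\begin{equation}\label{eq:polar}
|F(\hat y^1,\ldots,\hat y^k)-f(x)|\le C_k\,\omega_f(x,J)\quad\text{for }y^1,\ldots,y^k\in B(x,J)\enspace.
\end{equation}
For $k=2$, take $K_j(x)=K'_j(x)=B(x,j)$ and $W(u,v)=F(\hat u,\hat v)$, and apply Theorem~\ref{thm:saddle} with Fact~\ref{fact:gls}.

For $k=4$, let $K_j(x)=K'_j(x)$ consist of the Gram matrices of vectors $w_0,\ldots,w_n$ such that $\norm{w_0}=1$ and the numbers $b_i=\norm{w_i-x_iw_0}$ satisfy $\norm{b}_X\le j$. This family is nested by the triangle inequality. Let $W(u,v)=\sum F_{ijkl}u_{ij}v_{kl}$.

To bound the error, pass to the basis $\hat x,(0,e_1),\ldots,(0,e_n)$. In this basis the coordinates of $(w_0,\ldots,w_n)$ are $w_0$ and the $w_i-x_iw_0$. If $\norm{b}_X\le J$, then each vertex of the box $|\xi_0|\le1$, $|\xi_i|\le b_i$ has the form $\pm\hat y$ with $y\in B(x,J)$. So (\ref{eq:polar}) bounds the form $F-f(x)\xi^1_0\xi^2_0\xi^3_0\xi^4_0$ on any four such boxes. Lemma~\ref{lm:groth} gives the error $4C_4\,\omega_f(x,J)$.

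For the running time, parametrize $K_j(x)$ by the Gram matrix $Z$ of $w_0$ and the $w_i-x_iw_0$, where $Z_{00}=1$. As a function of $Z_{11},\ldots,Z_{nn}$, the number $\norm{b}_X^2$ is the composite norm with halved exponents and squared scalings, so it is convex. For $j\ge1$, a matrix with small positive $Z_{ii}$ and zeros off the diagonal is an interior point. For $j=0$ the set is a single point. Thus Fact~\ref{fact:gls} applies.\qed
\end{proof}

Let us compare this with derivative sensitivity. The mechanism of~\cite{LPP} needs a function $c$ that bounds the norm of the derivative of $f$ and satisfies $c(y)\le e^{\varepsilon d(x,y)}c(x)$. It adds noise of scale at least $c(x)/\varepsilon$. Integration along segments gives $\omega_f(x,1/\varepsilon)\le(e-1)c(x)/\varepsilon$. Chebyshev's bound on the growth of polynomials gives $\omega_f(x,J)\le(2\varepsilon J)^k\omega_f(x,1/\varepsilon)$. So Theorem~\ref{thm:poly} matches the \emph{best} such $c$ within a factor $O(\ln^k(\Lambda/\gamma))$, apart from the rounding term, without having to find it.

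\section{Application to SQL Queries}\label{sec:sql}

We now consider the queries
\[\texttt{SELECT SUM(}\textit{expr}\texttt{) FROM}\ \textit{tables}\ \texttt{WHERE}\ \textit{condition}\enspace,\]
where the expression and the condition are arbitrary. Counting is a special case. As in~\cite{LPP}, the sets of rows and their keys are public, and the contents of the sensitive columns are private.

\subsection{Metric spaces of databases}

\begin{definition}[schema and query]
A \emph{schema} is a finite partially ordered set $\mathcal T$ of tables. Its \emph{width} is the size of a largest antichain. A \emph{query} over $\mathcal T$ consists of the following public data:
\begin{itemize}
\item disjoint sets of rows $I_T$, $T\in\mathcal T$;
\item for each row $i$, a finite set $A_i$ of possible contents, with a rational metric $\rho_i$;
\item a set $E\subseteq\prod_TI_T$ of joined tuples, such that $e_T=e'_T$ implies $e_{T'}=e'_{T'}$ for all $e,e'\in E$ and $T\prec T'$;
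\item for each $e\in E$, a function $g_e:\prod_TA_{e_T}\to\ZZ$.
\end{itemize}
The databases are the elements of $X=\prod_iA_i$, and
\[d(x,y)=\norm{(\rho_i(x_i,y_i))_i}_p\enspace,\qquad f(x)=\sum_{e\in E}g_e\bigl((x_{e_T})_T\bigr)\enspace.\]
\end{definition}

The relation $T\prec T'$ says that $T$ references $T'$ through a sequence of foreign keys. The function $g_e$ is the expression multiplied by the indicator of the filter, in units of the desired precision. It absorbs the public tables and all conditions on sensitive columns, including those that compare different tables.

All $\rho_i$ and $g_e$ are given as tables of values, and $N$ denotes the size of the whole input. We let $q=\max_i|A_i|$ and $\Lambda=1+\sum_e\max|g_e|$.

\begin{theorem}\label{thm:main}
Fix a schema of width $w$, and let $p\ge1$ be a fixed rational number or $\infty$.
\begin{enumerate}
\item[(a)] If $w\le2$, then a polynomial-time $\varepsilon$-DP mechanism has error at most $\omega_f(x,4J+2)+1$ with probability at least $1-\gamma$, for every query and database.
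\item[(b)] If $w\le4$ and $p=\infty$, then the same holds with the error bound $C\omega_f(x,J+\lceil J\ln2q\rceil)+1$, where $C$ depends only on the number of tables.
\item[(c)] In all other cases, Conjecture~\ref{conj} implies that for some $c>0$, no polynomial-time $(1,0.1)$-DP mechanism has error at most $N^c(\omega_f(x,N^c)+1)$ with probability at least $0.9$ for every query and database. This holds already for queries with $\Lambda\le N^{O(1)}$.
\end{enumerate}
\end{theorem}

Part (c) is proved in Sec.~\ref{sec:hard}. For (a) and (b), we first write $f$ as a multilinear form. We discard the rows that occur in no tuple. By Dilworth's theorem, $\mathcal T$ is a disjoint union of $k$ chains, where $k=2$ in (a) and $k=4$ in (b). Some chains may be empty. The rows of a chain form a forest: the parent of a row is the unique row of the next larger table with which it is joined. Each tuple meets this forest in a path that starts at a root.

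A \emph{cell} of a chain is an assignment of contents to the rows of a path that starts at a root. The empty assignment $\emptyset$ is also a cell. There are polynomially many cells. For the $t$-th chain, let $\Psi^t(y)$ be the $0/1$-vector that marks the cells with which $y$ agrees. Then $f(y)=F(\Psi^1(y),\ldots,\Psi^k(y))$, where
\[F(\xi^1,\ldots,\xi^k)=\sum_{e\in E}\ \sum_{\sigma_1,\ldots,\sigma_k}g_e(\sigma_1,\ldots,\sigma_k)\,\xi^1_{\sigma_1}\cdots\xi^k_{\sigma_k}\]
and $\sigma_t$ ranges over the assignments to the path of $e$ in the $t$-th chain. Different chains have disjoint sets of rows, so their assignments can be chosen independently.

\subsection{Two chains}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
Each player controls one chain. Let $n$ be the total number of rows. For $p<\infty$, let $\mathcal Y^t_j(x)$ be the set of assignments $y$ to the rows of the $t$-th chain with
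\[\sum_i\lfloor n\rho_i(x_i,y_i)^p\rfloor\le n(2j)^p\enspace.\]
For $p=\infty$, require $\rho_i(x_i,y_i)\le2j$ for all these rows instead. With distances restricted to the chain, this set contains the ball of radius $2j$ around $x$ and lies in the ball of radius $2j+1$. Since $2j+1+D\le2(j+D)$, these sets are nested.

Let $K_j(x)$ and $K'_j(x)$ be the convex hulls of $\Psi^1(\mathcal Y^1_j(x))$ and $\Psi^2(\mathcal Y^2_j(x))$, and let $W=F$. On $K_J(x)\times K'_J(x)$, each value of $W$ is an average of numbers $f(y)$ with $d(x,y)\le4J+2$. So this is a game with error $\omega_f(x,4J+2)$.

A linear function of $\Psi^t(y)$ is maximized over $\mathcal Y^t_j(x)$ by dynamic programming. For each cell that ends in a row $i$, and each integer budget up to $n(2j)^p$, we compute the best contribution of the subtree of $i$. Once the cell is fixed, the subtrees of the children of $i$ interact only through the budget, so they can be merged one at a time. The roots are merged in the same way. For $p=\infty$ no budget is needed. Now Fact~\ref{fact:gls} and Theorem~\ref{thm:saddle} apply.\qed
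\end{proof}

\subsection{Four chains}

Here each player controls two chains through a semidefinite relaxation. Grothendieck's inequality concerns boxes, while the distributions on the contents of a row form a simplex. We obtain boxes by putting an upper bound on the probability of each content. Let $R=\lceil J\ln2q\rceil$, and define
\[h_j(i,a)=4e^{2j/J}\frac{e^{-\rho_i(x_i,a)/J}}{\sum_{b\in A_i}e^{-\rho_i(x_i,b)/J}}\quad\text{if }\rho_i(x_i,a)\le R+j\enspace,\]
and $h_j(i,a)=0$ otherwise. The denominator is at least $1$, and $qe^{-R/J}\le\frac12$. Hence
\begin{equation}\label{eq:mass}
2\le\sum_ah_j(i,a)\le4e^2<30\enspace.
\end{equation}
For a cell $\sigma$, let $H_j(\sigma)$ be the product of $h_j(i,\sigma_i)$ over its rows.

If the row $i$ continues the path of $\sigma$, let $\sigma[i\mapsto a]$ denote the extended cell. A family $(w_\sigma)$ of numbers or vectors is \emph{consistent} if $\sum_aw_{\sigma[i\mapsto a]}=w_\sigma$ for all such $\sigma$ and $i$. Each $\Psi^t(y)$ is consistent. A cell is \emph{free} if it is empty, or if the content of its last row $i$ differs from $x_i$. The entries of a consistent family on the free cells can be chosen arbitrarily, and they determine the other entries linearly.

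\begin{lemma}\label{lm:box}
Let $\xi$ be a consistent family of numbers for the $t$-th chain, with $|\xi_\sigma|\le H_J(\sigma)$ on the free cells. Then $\xi=\sum_ya_y\Psi^t(y)$, where $y$ ranges over $B(x,R+J)$ and $\sum_y|a_y|\le C_0$. The constant $C_0$ depends only on the number of tables.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Let $K_j(x)$ consist of the joint Gram matrices of consistent families of vectors $w^1,w^2$ for the first two chains, such that $w^1_\emptyset=w^2_\emptyset$ is a unit vector and $\norm{w^t_\sigma}\le H_j(\sigma)$ for all cells. Define $K'_j(x)$ in the same way for the other two chains, and let
\[W=\sum F_{\sigma_1\sigma_2\sigma_3\sigma_4}\langle w^1_{\sigma_1},w^2_{\sigma_2}\rangle\langle w^3_{\sigma_3},w^4_{\sigma_4}\rangle\enspace.\]
If $d(x,x')\le D$, then the fraction in the definition of $h_j$ changes by a factor of at most $e^{2D/J}$. So $h_j$ at $x$ is at most $h_{j+D}$ at $x'$, and the families are nested.

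Consider $F-f(x)\xi^1_\emptyset\xi^2_\emptyset\xi^3_\emptyset\xi^4_\emptyset$ on consistent families, as a form in their free entries. By Lemma~\ref{lm:box}, its absolute value is at most $C_0^4\,\omega_f(x,R+J)$ when these entries are bounded by $H_J$. By Lemma~\ref{lm:groth}, the game has error $4C_0^4\,\omega_f(x,R+J)$.

It remains to check the conditions of Fact~\ref{fact:gls}. The free vectors with $H_j(\sigma)=0$ must vanish. By induction on the length of a cell, this makes all vectors with $H_j(\sigma)=0$ vanish. We parametrize $K_j(x)$ by the Gram matrix of the remaining free vectors, listing the common unit vector $w_\emptyset$ once. The constraints are positive semidefiniteness and linear inequalities, and the set is bounded.

Let $\nu$ be the product distribution with marginals proportional to $h_0(i,\cdot)$, and let $\nu(\sigma)$ be the probability of agreeing with $\sigma$. The family $\nu(\sigma)w_\emptyset$ is consistent. By (\ref{eq:mass}), $\nu(\sigma)\le H_j(\sigma)/2$ for $\sigma\ne\emptyset$. Moreover, every positive $H_j(\sigma)$ is at least $N^{-O(1)}$. Now add to the remaining free vectors other than $w_\emptyset$ perturbations of a sufficiently small length $N^{-O(1)}$, orthogonal to each other and to $w_\emptyset$. The Gram matrix becomes positive definite, and is the centre of an inscribed ball of radius $N^{-O(1)}$. The same holds for $K'_j(x)$, and Theorem~\ref{thm:saddle} applies.\qed
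\end{proof}

\subsection{Self-joins}

Polarization extends both mechanisms to queries that use a table several times.

\begin{corollary}\label{cor:self}
Let $f$ be a sum of integer-valued functions, each depending on at most $k$ rows. Suppose that $k=2$, or that $k=4$ and $p=\infty$. Then a polynomial-time $\varepsilon$-DP mechanism has error $O(\omega_f(x,r))+1$ with probability at least $1-\gamma$. Here $r=O(J)$ for $k=2$, and $r=O(J\ln2q)$ for $k=4$.
\end{corollary}

For $p=1$ and discrete row metrics, $d$ is the number of changed rows. So the corollary covers every U-statistic of degree two on a finite domain under standard DP, in time polynomial in $1/\varepsilon$. Searching the ball directly would take time $N^{O(J)}$.

\section{Hardness of Wider Joins}\label{sec:hard}

We have seen that the hardness of computing $\omega_f$ does not imply the hardness of releasing $f$. For a lower bound, we construct two neighbouring databases with very different answers. Each of them, together with the query, will look like an instance with small local variation. An efficient mechanism must then be accurate on both, which privacy forbids.

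\subsection{The assumption}

Let $P$ be a power of $16$, and let $\kappa=P^{7/4}$. Take $\kappa+5$ disjoint parts of $P^2$ vertices each. Under $\mathcal H_0$, every set of six vertices is a hyperedge independently with probability $\frac12$. Under $\mathcal H_1$, we also choose a uniformly random vertex in each part, and add all hyperedges among the chosen vertices.

\begin{conjecture}\label{conj}
No probabilistic polynomial-time algorithm distinguishes $\mathcal H_0$ from $\mathcal H_1$ with advantage at least $\frac13$ for all large $P$.
\end{conjecture}

This is a case of the partite hypergraph planted clique conjecture of Brennan and Bresler~\cite[Conj.~2.3]{BB}. The clique size is about the $\frac7{15}$-th power of the number of vertices, which is below the conjectured square-root threshold.

Let $z\in\{0,1\}^{\kappa P^2}$ mark the chosen vertices in the first $\kappa$ parts, and let $Z=(z,z^{\otimes2},\ldots,z^{\otimes6})$. The next lemma collects the tools that we take from~\cite{BB}.

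\begin{lemma}\label{lm:gauss}
For large $P$, there is a polynomial-time procedure whose input is the hypergraph, one vertex from each of the last five parts, and a matrix $L$ of polynomial size with $\norm L\le1/(600\ln P)$. Under $\mathcal H_0$, its output has the law $\mathcal N(0,I)$. Under $\mathcal H_1$, given the clique, if the five vertices belong to it, then the law of the output is within total variation distance $o(1)$ of $\mathcal N(LZ,I)$.
\end{lemma}

\subsection{Hidden jumps}

It suffices to treat an antichain of $k$ tables, where $k=3$ for $p<\infty$ and $k=5$ for $p=\infty$. Indeed, suppose that a schema contains an antichain $T_1,\ldots,T_k$. Give every other table $T$ one row for each tuple $(i_t)_{t:\,T\prec T_t}$ of rows of the antichain, with a single possible content. Then each $(i_1,\ldots,i_k)$ extends to a joined tuple by restriction. This respects the foreign keys, and changes neither $f$ nor $d$.

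Our tables have $n=\kappa P^2$ rows each, with contents in a set $\Gamma$ of polynomial size. A map $\psi$ assigns a unit vector to each element of $\Gamma$. For $y\in\Gamma^n$, let $\Phi(y)$ be the concatenation of the $\psi(y_i)$. A tensor $Y$ of order $k$ defines the query
\[f_Y(y^1,\ldots,y^k)=\langle Y,\Phi(y^1)\otimes\cdots\otimes\Phi(y^k)\rangle\enspace,\]
which has one summand for each tuple in $[n]^k$. For $x\in\Gamma^n$, let $\mathbf x$ be the database $(x,\ldots,x)$, and let $m_x=\Phi(x)/n$. By $G$ we denote a tensor of independent standard Gaussians.

\begin{definition}[hidden jump]\label{def:jump}
A \emph{hidden jump} consists of a positive number $\lambda\le P^{O(1)}$, a random pair $(x,x')\in\Gamma^n\times\Gamma^n$ for each $z$, and tensors $\Theta_{x,x'}$, with the following properties for all large $P$.
\begin{enumerate}
\item[(i)] The pairs $(x,x')$ and $(x',x)$ have the same law, and $d(\mathbf x,\mathbf x')\le1$. Also, $\Theta_{x',x}=-\Theta_{x,x'}$ and $f_{\Theta_{x,x'}}(\mathbf x)=1$.
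\item[(ii)] Without knowing $z$, one can sample in polynomial time a pair $(x,L)$ with $\norm L\le1/(600\ln P)$, such that for every $z$ the pair $(x,\lambda m_x^{\otimes k}+LZ)$ has the law of $(x,\lambda\Theta_{x,x'})$.
\item[(iii)] There is a constant $c_1>0$ such that, for every $x$, the tensor $Y=G+\lambda m_x^{\otimes k}$ satisfies $\omega_{f_Y}(\mathbf x,P^{c_1})+1\le P^{-c_1}\lambda$ with probability $1-P^{-\omega(1)}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:jump}
If a hidden jump exists, then Theorem~\ref{thm:main}(c) holds for the antichain of $k$ tables.
\end{lemma}

\begin{proof}
Suppose that a mechanism $\mech$ has the properties excluded in (c). To run it on $f_Y$, we round each summand to a multiple of $n^{-k}$ and use $n^{-k}$ as the unit. This changes $f_Y$ by at most $\frac12$. Since only the rounded values are passed to $\mech$, polynomially many bits of precision suffice in all sampling. Except with probability $P^{-\omega(1)}$, both $N$ and $\Lambda$ are at most $P^{O(1)}$. We choose $c$ so that $N^c\le P^{c_1/2}$.

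Let $\pi(Y,x)$ be the probability that $\mech$ answers within $\lambda/2$ of $f_Y(\mathbf x)$ on the database $\mathbf x$. The distinguisher tries all $P^{10}$ choices of five vertices. For each choice it samples $(x,L)$, and obtains $Y$ by adding $\lambda m_x^{\otimes k}$ to the output of Lemma~\ref{lm:gauss}. It estimates $\pi(Y,x)$ and $\pi(-Y,x)$ from $P$ runs of $\mech$ each. It answers $\mathcal H_1$ if some estimate is below $0.85$.

Under $\mathcal H_0$, property (iii) bounds the local variation of both $f_Y$ and $f_{-Y}$. The promised error, including rounding, is then at most $3P^{-c_1/2}\lambda\le\lambda/2$. So both probabilities are at least $0.9$. By Hoeffding's inequality and a union bound, the distinguisher errs with probability $o(1)$.

Under $\mathcal H_1$, consider the correct choice of five vertices. Up to total variation distance $o(1)$, we have $Y=G+\lambda\Theta_{x,x'}$. Applying (iii) to $G$ and to $-G$ shows that $\omega_{f_G}(\mathbf x,1)=o(\lambda)$ with probability $1-o(1)$. Then (i) gives
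\[f_Y(\mathbf x)-f_Y(\mathbf x')=(2-o(1))\lambda\enspace,\]
so the intervals of radius $\lambda/2$ around the two answers are disjoint. If both $\pi(Y,x)$ and $\pi(Y,x')$ were at least $0.8$, privacy would give $0.8\le0.2e+0.1$, which is false.

By (i) and the symmetry of $G$, the pair $(Y,x')$ has the same law as $(-Y,x)$. Hence
\[\Pr[\pi(Y,x)<0.8]+\Pr[\pi(-Y,x)<0.8]\ge1-o(1)\enspace.\]
The distinguisher answers $\mathcal H_1$ with probability at least $\frac12-o(1)$, contradicting Conjecture~\ref{conj}.\qed
\end{proof}

It remains to construct the two hidden jumps. We identify linear forms with their coefficient vectors, and homogeneous polynomials with symmetric tensors. A product of forms corresponds to the symmetrized tensor product, and symmetrization has operator norm $1$. So if each factor is a linear function of a tensor power of $z$, then so is the product, and its operator norm is at most the product of the operator norms. We write $M$ and $M'$ for the forms $m_x$ and $m_{x'}$.

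\subsection{Three tables and finite $p$}

\textbf{The databases.} Identify the vertices of each part with the $P^2$ non-vertical lines in the plane $\FF_P^2$. Let $l_a$ be the line chosen in the part $a$. Identify $\FF_P$ with a subset of $[\kappa]$. The rows are the triples $(a,u,v)\in[\kappa]\times\FF_P^2$. Let
\[S=\{(a,u,v):(u,v)\in l_a\}\enspace,\qquad s=|S|=n/P=P^{11/4}\enspace.\]
Let $\Gamma$ be the vector space over $\FF_2$ with $2P^4$ elements, and let $\psi$ map its elements to the standard basis of $\RR^\Gamma$. Distinct contents are at distance $\rho$, a rational number between $\frac12(3s)^{-1/p}$ and $(3s)^{-1/p}$.

Give each ordered pair of lines its own nonzero label $\chi(l,l')\in\Gamma$. Let $x$ be uniform. Put $x'_i=x_i+\chi(l_a,l_u)$ for $i=(a,u,v)\in S$, and $x'_i=x_i$ otherwise. The pair $(x,x')$ is exchangeable and determines $S$, and $d(\mathbf x,\mathbf x')\le1$.

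\textbf{The jump.} Let $\eta=1/P$, and define linear forms on $\RR^{[n]\times\Gamma}$ by
\[\alpha(\phi)=\frac1s\sum_{i\in S}\phi_{i,x_i}\enspace,\qquad\alpha'(\phi)=\frac1s\sum_{i\in S}\phi_{i,x'_i}\enspace.\]
Then $M'=M+\eta(\alpha'-\alpha)$. Let
\[\Theta=\bigl[M^3-(M-\alpha)^3\bigr]-\bigl[M'^3-(M'-\alpha')^3\bigr]+3(1-\eta)^2\alpha\alpha'(\alpha-\alpha')\enspace.\]
Exchanging $x$ and $x'$ changes the sign of $\Theta$. At $\Phi(x)$ we have $M=\alpha=1$ and $\alpha'=0$, so $\Theta=1$. This proves (i).

\textbf{Simulation.} Let $\beta=M-\alpha$. Then $\Theta=M^3-\beta^3+\alpha'Q$, where
\[Q=-3M'^2+3M'\alpha'-\alpha'^2+3(1-\eta)^2\alpha(\alpha-\alpha')\enspace.\]
As a quadratic form in $(M,\beta,\alpha')$, $Q$ has bounded coefficients and vanishes at $(1,0,0)$. Hence $\Theta-M^3$ is a combination, with bounded coefficients, of
\begin{equation}\label{eq:mon}
\beta^3,\quad\alpha'M\beta,\quad\alpha'^2M,\quad\alpha'\beta^2,\quad\alpha'^2\beta,\quad\alpha'^3\enspace.
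\end{equation}
We consider the three factors in turn.
\begin{itemize}
\item The form $M$ does not depend on $z$, and has norm $(sP)^{-1/2}$.
\item The form $\beta$ has the coefficient $(\eta-\mathbf 1[i\in S])/s$ at $(i,x_i)$, and zeros elsewhere. So $\beta=L_1z$, where each block of $-sL_1$ is the point--line incidence matrix with $\eta$ subtracted from all entries. The inner product of two columns of this matrix is $P-1$ for equal lines, $-1$ for distinct parallel lines, and $0$ otherwise. Hence $\norm{L_1}=\sqrt P/s$.
\item We have $\alpha'=L_2z^{\otimes2}$. For $u\in\FF_P$, the map $L_2$ sends the basis vector of the vertex pair $((a,l),(u,l'))$ to $1/s$ times the basis vector of $(i,x_i+\chi(l,l'))$, where $i=(a,u,v)$ and $(u,v)\in l$. It sends the other basis vectors to $0$. The nonzero images are orthogonal, so $\norm{L_2}=1/s$.
\end{itemize}
Thus each monomial in (\ref{eq:mon}) is a linear function of $Z$, given by a matrix that depends only on $x$. Since $s\le P^3$, all these matrices have norm at most $P^{3/2}/s^3$. So (ii) holds for
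\[\lambda=\frac{c_2\,s^3}{P^{3/2}\ln P}=\frac{c_2\,P^{27/4}}{\ln P}\]
with a small constant $c_2>0$.

\textbf{Local variation.} Let $r\ge1$. A database $(y^1,y^2,y^3)\in B(\mathbf x,r)$ differs from $\mathbf x$ in at most $h=3s(2r)^p$ rows. There are $P^{O(h)}$ such databases, and each satisfies
\[\norm{\Phi(y^1)\otimes\Phi(y^2)\otimes\Phi(y^3)-\Phi(x)^{\otimes3}}\le3n\sqrt{2h}\enspace.\]
By the Gaussian tail bound, $\omega_{f_G}(\mathbf x,r)=O(nh\sqrt{\ln P})$ with probability at least $1-P^{-h}$. The query of $m_x^{\otimes3}$ is the product of the three fractions of unchanged rows, so it varies by at most $h/n$. As $ns=P^{26/4}$, the tensor $Y=G+\lambda m_x^{\otimes3}$ satisfies
\[\omega_{f_Y}(\mathbf x,r)=O\bigl(r^pP^{-1/4}\ln^{3/2}P\bigr)\cdot\lambda\enspace.\]
This gives (iii) with $c_1=1/(10p)$.

\subsection{Five tables and $p=\infty$}

\textbf{The databases.} Let $\Gamma$ be the cyclic group of order $P^{1/4}$, with the distance along the cycle. Let $\theta=2\pi/P^{1/4}$ and $\psi(a)=(\cos\theta a,\sin\theta a)$. Let $\psi^\perp(a)$ be $\psi(a)$ rotated by $\pi/2$. Let $V$ be block diagonal, with $\kappa$ Hadamard blocks of order $P^2$. Then $\norm V=P$ and $Vz\in\{\pm1\}^n$.

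Take a uniform $x$ and a uniform sign $\tau$, and put $u=\tau Vz$ and $x'=x+u$. The pair $(x,x')$ is exchangeable, and $d(\mathbf x,\mathbf x')=1$.

\textbf{The jump.} Define the forms
\[\beta=\frac{M'-M\cos\theta}{\sin^2\theta}\enspace,\qquad\beta'=\frac{M-M'\cos\theta}{\sin^2\theta}\enspace,\]
so that $M=\beta'+\beta\cos\theta$. Let
\[\Theta=Q(\beta',\beta)-Q(\beta,\beta')\enspace,\qquad Q(a,b)=a^5+5a^4b\cos\theta+10a^3b^2\cos^2\theta\enspace.\]
Exchanging $x$ and $x'$ changes the sign of $\Theta$. At $\Phi(x)$ we have $M=1$ and $M'=\cos\theta$, so $\beta=0$, $\beta'=1$ and $\Theta=1$. This proves (i).

\textbf{Simulation.} The polynomial $Q(\beta',\beta)$ consists of the first three terms of $M^5=(\beta'+\beta\cos\theta)^5$, and $Q(\beta,\beta')$ is divisible by $\beta^3$. Substituting $\beta'=M-\beta\cos\theta$, we find that $\Theta-M^5$ is a combination of $M^2\beta^3$, $M\beta^4$ and $\beta^5$ with bounded coefficients.

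Since $\psi(x'_i)=\psi(x_i)\cos\theta+u_i\psi^\perp(x_i)\sin\theta$, the $i$-th block of $\beta$ is $u_i\psi^\perp(x_i)/(n\sin\theta)$. So $\beta=L_1z$, where $L_1$ depends only on $x$ and $\tau$, and
\[\norm{L_1}=\frac{P}{n\sin\theta}=\frac{n^{-1/2}}{\sqrt\kappa\sin\theta}\le n^{-1/2}=\norm{m_x}\enspace.\]
Hence (ii) holds for $\lambda=c_2\,n^{5/2}(\sqrt\kappa\sin\theta)^3/\ln P$, with a small constant $c_2>0$.

\textbf{Local variation.} There are $P^{O(n)}$ databases. Those in $B(\mathbf x,r)$ satisfy $\norm{\Phi(y^t)-\Phi(x)}\le r\theta\sqrt n$ for each $t$. So their tensor products are within $5n^{5/2}r\theta$ of $\Phi(x)^{\otimes5}$. Therefore $\omega_{f_G}(\mathbf x,r)=O(n^3r\theta\sqrt{\ln P})$ with probability at least $1-P^{-n}$.

The query of $m_x^{\otimes5}$ is a product of five averages of cosines of angles at most $r\theta$. It varies by at most $\frac52(r\theta)^2$. Since $\sqrt n/(\kappa^{3/2}\theta^2)=O(P^{-1/4})$, the tensor $Y=G+\lambda m_x^{\otimes5}$ satisfies
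\[\omega_{f_Y}(\mathbf x,r)=O\bigl(rP^{-1/4}\ln^{3/2}P+r^2P^{-1/2}\bigr)\cdot\lambda\enspace.\]
This gives (iii) with $c_1=1/10$. By Lemma~\ref{lm:jump}, the proof of Theorem~\ref{thm:main} is complete.

\section{Limitations and Future Work}

We have not implemented the mechanisms. The analysis of their running time uses the ellipsoid method, and the constant in Theorem~\ref{thm:main}(b) is large. For queries with filters, the time is polynomial in the number of possible contents of a row, so real attributes have to be discretized. Our privacy guarantee rounds distances up to integers, while that of~\cite{LPP} is also proportional to the distance below one unit.

The lower bounds rest on an average-case conjecture and use unstructured coefficient tables. Particular queries over wide schemas may well be easy. We do not know whether the ordinary planted clique conjecture would suffice. We have also left open the aggregates \texttt{MIN}, \texttt{MAX} and \texttt{COUNT DISTINCT}, and the classification of self-joins along foreign keys.

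\section{Conclusion}

A query can be released with an error governed by its true local variation even when this variation cannot be computed. It suffices to split the query between two competing players, each of whom faces a tractable convex problem. This handles discontinuous filters directly. Each player can control one chain of foreign keys under any $\ell_p$-norm, and two chains under $\ell_\infty$. If the partite hypergraph planted clique conjecture holds, then no efficient mechanism is instance-optimal for any wider schema.

\appendix

\section{Postponed Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lm:groth}}

After dropping the indices with $b^t_i=0$ and rescaling, we may assume that all $b^t_i=1$. For fixed $\xi^3,\xi^4$ with entries in $[-1,1]$, Fact~\ref{fact:groth} gives
\[\Bigl|\sum_{k,l}\Bigl(\sum_{i,j}F_{ijkl}\langle w^1_i,w^2_j\rangle\Bigr)\xi^3_k\xi^4_l\Bigr|\le2\Delta\enspace.\]
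Now apply Fact~\ref{fact:groth} to the matrix in parentheses.

\subsection{Proof of Lemma~\ref{lm:box}}

We write $\Psi$ for $\Psi^t$. Since all families involved are consistent, it suffices to match their free entries. The only nonzero free entry of $\Psi(x)$ is the entry $1$ at $\emptyset$. So $\xi_\emptyset\Psi(x)$ accounts for this cell, with $|\xi_\emptyset|\le1$. Split the other free entries according to their sign and the length of the cell. It is enough to represent a family $\xi$ whose free entries are nonnegative and supported on cells of one length $\ell\ge1$.

We sample a database $y$ as follows, counting the roots as depth $1$. The rows $i$ of depth below $\ell$ get independent contents, with probabilities proportional to $h_J(i,\cdot)$. By (\ref{eq:mass}), a cell $\sigma$ of length $\ell-1$ is then realized with probability $\mu(\sigma)\ge30^{1-\ell}H_J(\sigma)$. A row $i$ of depth $\ell$, whose ancestors realize $\sigma$, gets the content $a\ne x_i$ with probability
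\[\frac{30^{-\ell}\,\xi_{\sigma[i\mapsto a]}}{\mu(\sigma)}\le\frac{h_J(i,a)}{30}\enspace.\]
These probabilities sum to at most $1$, and otherwise the row keeps $x_i$. If $\mu(\sigma)=0$, then the corresponding entries of $\xi$ vanish. All other rows keep their contents from $x$.

Let $y'$ be $y$ with the rows of depth $\ell$ reset to $x$. Both databases lie in $B(x,R+J)$. The expectation of $\Psi(y)-\Psi(y')$ equals $30^{-\ell}\xi$ on the free cells of length $\ell$, and vanishes on all other free cells. So it equals $30^{-\ell}\xi$. Summing over signs and lengths gives the claim with $C_0=1+4\sum_{\ell=1}^{|\mathcal T|}30^\ell$.

\subsection{Proof of Corollary~\ref{cor:self}}

By adding unused arguments, we may write $f(x)=\sum_eg_e(x_{e_1},\ldots,x_{e_k})$, where each $e$ consists of $k$ distinct rows. Take $k$ copies of the set of rows, and let
\[\tilde f(y^1,\ldots,y^k)=\frac1{k!}\sum_e\sum_{\pi}g_e\bigl(y^{\pi(1)}_{e_1},\ldots,y^{\pi(k)}_{e_k}\bigr)\enspace,\]
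where $\pi$ ranges over the permutations of $[k]$. Then $k!\tilde f$ is a query over an antichain of $k$ tables, and $\tilde f(\mathbf x)=f(x)$ for $\mathbf x=(x,\ldots,x)$.

For nonempty $U\subseteq[k]$, let $y^U$ be the random database that copies each row independently from a uniformly chosen $y^t$, $t\in U$. The function $\tilde f$ is a symmetric multilinear form in the indicator vectors of the contents. So Fact~\ref{fact:polar} gives
\[\tilde f(y^1,\ldots,y^k)=\sum_Uc_U\,\mathbf E f(y^U)\enspace.\]
We always have $d(x,y^U)\le d(\mathbf x,(y^1,\ldots,y^k))$. Hence $\omega_{\tilde f}(\mathbf x,r)\le C_k\,\omega_f(x,r)$.

The map $x\mapsto\mathbf x$ increases distances by a factor of at most $k$. We run the mechanism of Theorem~\ref{thm:main} on $k!\tilde f$ and $\mathbf x$ with the privacy parameter $\varepsilon/k$, and divide its answer by $k!$. This is $\varepsilon$-DP and has the claimed error.

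\subsection{Proof of Lemma~\ref{lm:gauss}}

Let $\mu=1/\ln P$, and let $\nu_1$ be $\mathcal N(\mu,1)$ conditioned on $(-\infty,1/(2\mu)]$. It is within total variation distance $e^{-\Omega(\ln^2P)}$ of $\mathcal N(\mu,1)$. Its density is at most $(1+o(1))\sqrt e\le2$ times the standard normal density. So $\nu_0=2\mathcal N(0,1)-\nu_1$ is a probability distribution too. Both can be sampled by rejection.

Let $U$ be a set of between one and six vertices, lying in distinct parts among the first $\kappa$. Complete it with the first $6-|U|$ of the five given vertices. Draw $\zeta_U$ from $\nu_1$ if the result is a hyperedge, and from $\nu_0$ otherwise. Different sets $U$ use different $6$-sets, and a fair coin produces exactly $\mathcal N(0,1)$. So under $\mathcal H_0$, the vector $\zeta$ has the law $\mathcal N(0,I)$. Under $\mathcal H_1$ with the correct five vertices, its law is within $o(1)$ of $\mathcal N(\mu b,I)$, where $b_U$ indicates that $U$ lies in the clique.

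Let the matrix $A$ copy the coordinate $U$ to every tuple of at most six vertices whose set of entries is $U$. Tuples that contain two different vertices of one part get the value $0$. Then $Ab=Z$. Each coordinate is copied fewer than $6^7$ times, so $\norm A<600$. Hence $B=LA/\mu$ has norm at most $1$. The procedure outputs $B\zeta$ plus an independent sample of $\mathcal N(0,I-BB^{\mathsf T})$. This map takes $\mathcal N(0,I)$ to $\mathcal N(0,I)$, and $\mathcal N(\mu b,I)$ to $\mathcal N(LZ,I)$.

\end{document}
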